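# Successive Convex Approximation for Joint Rate and Power Control Can Take Exponential Time Without Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**—Papandriopoulos, Dey and Evans allocate source rates and link powers through a sequence of convex approximations to the Shannon capacity. We show that this protocol, run from its prescribed high-SIR start with every subproblem solved exactly, can need exponentially many iterations on a convex problem. Our networks have $L$ links, no interference, routes of at most four hops, and gains, weights and link sharing bounded independently of $L$. Sources use weighted copies of any given increasing concave utility with finite positive slope at zero and Lipschitz derivative, at a suitably small fixed bandwidth. For $2^{\Omega(L)}$ iterations the protocol does worse than a silent network, although the optimum does better by $\Omega(L)$. With five hops, an $\Omega(L)$ gap lasts exponentially long even when all sources share the arctangent utility of TCP Reno. The constants are very large, so these are asymptotic results.

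On interference-free networks with bounded parameters, we also show that $(\log,x)$-concave utilities and $\alpha$-fair utilities with $\alpha>0$ give geometric convergence at a rate independent of $L$. For finite-slope utilities on such networks, an SIR floor attains a per-link gap of $\epsilon$ in $O(\epsilon^{-1}\log\epsilon^{-1})$ iterations.

**Index Terms**—Congestion control, cross-layer optimization, iteration complexity, network utility maximization, power control, successive convex approximation.

## I. INTRODUCTION

A wireless network can buy link capacity with transmit power, so rates and powers are naturally chosen together. A standard formulation is

$$\max_{\mathbf x,\mathbf P\ge 0}\ \sum_s U_s(x_s)-\omega\sum_l P_l\quad\text{s.t.}\quad\sum_{s:\,l\in L(s)}x_s\le W\log\big(1+\mathrm{SIR}_l(\mathbf P)\big)\ \ \forall l, \tag{1}$$

where $L(s)$ is the route of source $s$ and $\mathrm{SIR}_l$ is the signal-to-interference ratio of link $l$.

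Chiang [4] treated such a problem by replacing $\log(1+\mathrm{SIR})$ with $\log\mathrm{SIR}$. Papandriopoulos, Dey and Evans [10] start from that approximation and tighten it repeatedly. Their protocol, Algorithm B, keeps the existing TCP stack, and the same approximation underlies the SCALE algorithm for spectrum balancing [11]. They argue that it converges to a Karush–Kuhn–Tucker (KKT) point. That point is globally optimal when the utilities are $(\log,x)$-concave, meaning concave in the logarithm of the rate.

These guarantees give no iteration count. One might expect a polynomial count whenever (1) is convex. The simplest such case is a network without interference, where (1) is convex for every concave utility.

We show that no polynomial count holds even there. On networks with bounded parameters and finite-slope utilities, a constant fraction of the sources can be given rate zero for exponentially many iterations, although their optimal rates exceed a fixed positive constant. The initial high-SIR step finds the optimal rates on these networks. It is the tightening steps that lose them.

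The cause is specific to multi-hop routes. A source responds to the *sum* of the prices along its route, whereas the power of a weak link follows the *product* of its prices over time. If two links take turns being expensive, a source that needs both is always priced out, while both links keep losing power. We build a static network whose own transient sustains this alternation for exponentially long.

Section II describes the model, and Section III reviews earlier work. Section IV gives the construction and Section V proves the lower bound. Section VI removes the need for unequal weights. Section VII gives conditions for fast convergence, and Section VIII concludes.

## II. SYSTEM MODEL

### A. Network and Utilities

All cross gains are zero and $\omega>0$. Link $l$ therefore has SIR $z_l=G_{ll}P_l/\sigma^2$, and its power cost is proportional to $z_l$. Source $s$ has utility $w_sU$, where $U$ is increasing, concave and continuously differentiable on $(0,\infty)$. With rates measured in units of $W$, problem (1) becomes

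$$F^*=\max_{\mathbf x,\mathbf z\ge0}\ \sum_s w_su(x_s)-\sum_l\pi_lz_l\quad\text{s.t.}\quad y_l:=\sum_{s:\,l\in L(s)}x_s\le\log(1+z_l)\ \ \forall l. \tag{2}$$

We call $y_l$ the *load* and $\pi_l\propto1/G_{ll}$ the *cost* of link $l$. A source is *active* if $x_s>0$, and a link is *idle* if $y_l=0$.

A network is *$C$-bounded* if all weights and costs lie in $[1/C,C]$, each route has at most $C$ links, and each link lies on between $1$ and $C$ routes.

We say that $U$ has *finite slope* if $U(0)=0$, $0<U'(0)<\infty$, and $U'$ is Lipschitz on $[0,\infty)$. In that case we scale the objective so that $u(x)=U(Wx)/(WU'(0))$. Then $u'(0)=1$, and $u'$ has a Lipschitz constant $\Lambda$ proportional to $W$. A suitable bandwidth thus makes $\Lambda$ smaller than any given constant. For other utilities we put $u(x)=U(Wx)$.

### B. The Protocol

Iteration $t$ of Algorithm B solves (2) with the constraints replaced by $y_l\le\alpha_l\log z_l+\beta_l$. For $t=1$ it uses $(\alpha_l,\beta_l)=(1,0)$. For $t\ge2$, with $z=z_l^{(t-1)}$, it uses

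$$\alpha_l=\frac z{1+z},\qquad\beta_l=\log(1+z)-\alpha_l\log z .$$

Each such approximation is a lower bound on the capacity. We assume exact solutions and write $F^{(t)}$ for the objective after iteration $t$.

*Result 1:* Each subproblem has unique optimal loads and SIRs. Define the link price $\mu_l=\pi_lz_l^{(t)}/\alpha_l$ and the relative price $m_l=\mu_l/\pi_l$. Every optimal rate vector satisfies

$$\sum_{l\in L(s)}\mu_l\ge w_su'(x_s),\quad\text{with equality if $s$ is active}. \tag{3}$$

For $t=1$ we have $z_l^{(1)}=m_l$ and $y_l=\log m_l$. For $t\ge2$, with $z=z_l^{(t-1)}$,

$$z_l^{(t)}=\frac{m_lz}{1+z},\qquad y_l=\frac z{1+z}\left(\log m_l+\frac{\log(1+z)}z\right), \tag{4}$$

and an idle link has $z_l^{(t)}\le z/e$.

*Proof:* Since power is costly, every constraint is tight, so $z_l^{(t)}=\exp((y_l-\beta_l)/\alpha_l)$. Substitution leaves a concave maximization over $\mathbf x\ge0$, with a cost that is exponential and strictly convex in the loads. The maximum is therefore attained, with unique loads, and (3) is its optimality condition. Inserting $\alpha_l$ and $\beta_l$ gives the formulas. For an idle link, (4) gives $z_l^{(t)}/z=\exp(-(1+z)\log(1+z)/z)\le1/e$. ∎

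*Result 2:* The rates $\mathbf x^{(1)}$ are optimal for (2). If $\mathbf z^*$ is the optimal SIR vector, then $z_l^{(1)}=1+z_l^*$ and $F^{(1)}=F^*-\sum_l\pi_l$.

*Proof:* A load $y$ costs $\pi_le^y$ in the first subproblem and $\pi_l(e^y-1)$ in (2). ∎

## III. PRIOR TREATMENT: CONVERGENCE AND STALLING

Inner approximation is a classical technique [9], and SCALE is studied further in [13]. For surrogate methods in general, Mairal [8] proves an $O(1/t)$ rate on convex problems and a geometric rate on strongly convex ones. He assumes that the approximation error has a uniformly Lipschitz gradient. That assumption fails here, because the approximate cost has curvature $\pi_l(1+z)^2/z$ at the point of tangency.

A singularity at the boundary need not cause slow convergence. Bregman methods with a fixed singular geometry retain an $O(1/t)$ rate on convex, relatively smooth problems [2]. In wireless optimization, Shao *et al.* [12] recently proved an $O(1/\epsilon^2)$ stationarity bound for the weighted minimum mean square error method, which uses a different surrogate.

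The closest negative result is due to Chen, Li and So [3]. They show that Bregman methods can stall for any prescribed time near a nonstationary boundary point. Their convex example places the starting point close enough to the boundary, and their example with a well-behaved start is nonconvex. Exponential lower bounds are also known for gradient descent near saddle points [5] and for regularized learning in potential games [1], again with nonconvex objectives. We borrow from those works the pattern of ever longer phases. The difference between arithmetic and geometric means in multiplicative growth is classical [7].

Here the problem is convex, the starting point is the prescribed one, and the error per link stays constant. We know of no earlier superpolynomial lower bound for Algorithm B.

## IV. A NETWORK WITH OSCILLATING PRICES

The network consists of a *clock* and a set of two-hop *target* sources. Each stage of the clock has two classes of links, whose loads decay at slightly different rates. When their ratio passes a threshold, the stage begins to invert and double a price signal received from the next stage. Every such event flips the signal at the bottom of the clock, which exchanges the prices of the two links used by each target.

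### A. Parameters

Fix $p=10^{-8}$, $r=1.1$, $Q=25000$, and an integer $N$ with $N^{0.0008}>2Q$. In particular, $N\ge16Q$. For $k\ge0$ put

$$\gamma_k=\frac{1+r^{-k}}{50},\qquad\delta_k=\frac{r^{-k}}{1100},\qquad\varepsilon_k=1.4\,p\,2^{-k},\qquad T_k=\frac{\log N}{\delta_k}=T_0r^k .$$

These satisfy

$$0.02<\gamma_k\le0.04,\qquad\gamma_k-\delta_k=\gamma_{k+1}+\delta_k,\qquad\varepsilon_k\le10^{-4}\delta_k. \tag{5}$$

A constant $M\ge2$, which is a power of two, will be fixed in Section V. Let $n\ge M$ be any power of two, and set $J_k=\max(1,n2^{-k})$.

### B. Links and Sources

Links come in classes and are indexed modulo the class size.

| Link class | Size | Cost |
|---|---|---|
| $a_k$, $0\le k\le n$ | $NJ_k$ | $e^{\gamma_k}$ |
| $b_k$, $0\le k<n$ | $J_k$ | $e^{\gamma_k-\delta_k}$ |
| $v_0$ and $v_1$ | $n/M$ each | $p$ |

The links in $a_k$ and $b_k$ are the *clock links of stage $k$*. Each has its own one-hop source of weight $1$. The remaining sources are as follows.

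| Source class | Index $i$ modulo | Route | Weight |
|---|---|---|---|
| $k$-connectors, $0\le k<n$ | $NJ_k$ | $a_k(i),\,b_k(i),\,a_{k+1}(i),\,a_{k+1}(i+1)$ | $4+\varepsilon_k$ |
| $0$-drivers | $Nn$ | $v_0(i),\,a_0(i)$ | $1+1.8p$ |
| $1$-drivers | $Nn$ | $v_1(i),\,a_1(i),\,a_1(i+1)$ | $2+1.8p$ |
| targets | $n/M$ | $v_0(i),\,v_1(i)$ | $2.1p$ |

Apart from the one-hop sources, links are shared as follows:

- An $a_k$ link carries one $k$-connector if $k<n$, at most four $(k-1)$-connectors, and at most four drivers.
- A $b_k$ link carries $N$ $k$-connectors.
- A link of $v_0$ or $v_1$ carries $NM$ drivers and one target.

Since $\sum_kJ_k\le3n$, the numbers of links and sources are $\Theta(n)$. The network is $C$-bounded with $C$ independent of $n$.

Every clock link costs more than $1.02$. Hence

$$\sum_{l\in L(s)}\pi_l\ge w_s+0.01\quad\text{for every source other than a target}. \tag{6}$$

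### C. Symmetry

The shift $i\mapsto i+1$ preserves the network and is transitive on each class. By Result 1 and induction, the loads, SIRs and prices are constant on classes. Averaging over shifts gives optimal rates that are also constant on classes, without changing the SIRs, prices or objective. We work with these rates.

## V. EXPONENTIAL STARVATION

### A. Phases

Define the $j$th *phase* as $I_j=[1.001\,T_{j-1},\,0.999\,T_j]$. For $i\in\{0,1\}$, let $E_i$ be the union of the phases with $1\le j\le n$ and $j-i$ odd.

*Lemma 1:* There is a constant $C_N\ge1$, depending only on $N$, such that $E_i\cap[2,t]$ contains at least $0.45t-C_N$ integers for every $1\le t\le T_n$.

*Proof:* Extend $T_j=T_0r^j$ to all integers $j$, and let $E$ be the union of all the $I_j$ with $j-i$ odd. The ratio $|E\cap[0,t]|/t$ is smallest at the left endpoints of these intervals. There a geometric series gives the value

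$$\frac{0.999r-1.001}{1.001\,(r^2-1)}>0.46 .$$

Intervals with $j\le0$ lie in $[0,T_0]$, and those with $j>n$ lie beyond $T_n$. Counting integers loses at most one per remaining interval, a total of $O(1+\log t)\le0.01t+O(1)$. ∎

Put $K=(5/p)e^{1.45C_N}$, and let $M$ be a power of two with $M\ge K$. This completes the construction.

### B. Runs With Perturbed Weights

We analyze a slightly more general process, which also covers Section VI. Let $\lambda=e^{-0.01}$. A *$\kappa$-run* is a sequence of nonnegative rates and positive SIRs and prices, constant on classes, that obeys the link relations of Result 1. In place of (3), it satisfies

$$\sum_{l\in L(s)}\mu_l^{(t)}\ge w_s^{(t)},\quad\text{with equality if $s$ is active}, \tag{7}$$

for some numbers $w_s^{(t)}\le5$ with

$$|w_s^{(t)}-w_s|\le\kappa\lambda^t\,\Xi_s^{(t)},\qquad\Xi_s^{(t)}:=1+\max_{\tau\le t}\lambda^{-\tau}x_s^{(\tau)}. \tag{8}$$

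An idle link has $m_l\le1$, and any other link has $\mu_l\le5$. Since $1+\log(5/p)<22$, we obtain, without using (8),

$$m_l\le5/p,\qquad y_l^{(t)}\le22,\qquad y_l^{(t)}\le22\,z_l^{(t-1)}\ \ (t\ge2). \tag{9}$$

*Lemma 2:* There is a constant $\kappa>0$, independent of $n$, such that in every $\kappa$-run, inequality (7) is strict for all targets whenever $2\le t\le T_n$. In particular, the targets are inactive.

*Proof:* Let $\eta_t=10^{-5}p\,t^{-8}$. Choose $\kappa$ so that $24K\kappa\lambda^t\le\eta_t$ for all $t\ge1$.

Along with the claim, we prove two bounds by induction on $t\le T_n$. For a clock link of stage $k$ with cost $e^g$,

$$\tfrac1{120}e^{-gt}\le z^{(t)}\le\min\{1,\,2e^{-(g-\varepsilon_k)t}\}. \tag{10}$$

For a link of $v_0$ or $v_1$,

$$z^{(t)}\le Ke^{-t/20}. \tag{11}$$

Suppose these hold at all times before $t$. Then $z_l^{(\tau)}\le K\lambda^\tau$ for every link and every $\tau<t$, so (9) gives $\Xi_s^{(t)}\le24K$. Writing $\eta=\eta_t$, we conclude that

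$$\text{each route price is at least }w_s-\eta,\text{ and at most }w_s+\eta\text{ if $s$ is active}. \tag{12}$$

For $t=1$, every $m_l$ is at least $1$. By (6) and (12), only targets can be active. Thus $z^{(1)}=1$ on clock links and $z^{(1)}\le5/p$ elsewhere, which gives (10) and (11).

Now let $t\ge2$. Write $A_k,B_k$ for the prices and $y_k^a,y_k^b$ for the loads of the classes $a_k,b_k$ at time $t$.

*1) Clock loads.* The one-hop source forces each clock price to be at least $1-\eta$, so $m_l\ge0.95$. As $z^{(t-1)}\le1$, (4) gives $y\ge z^{(t-1)}/4$. Together with (9) and (10), this yields

$$\tfrac1{500}e^{-gt}\le y\le50\,e^{-(g-\varepsilon_k)t}. \tag{13}$$

*2) Traffic from below.* For $k\ge1$, (5) and (13) give $y_{k-1}^b\le Qy_k^a$. Each $(k-1)$-connector therefore has rate at most $Qy_k^a/N\le y_k^a/16$.

By (9), (11) and (13), a link of $v_0$ or $v_1$ has load at most $24Ke^{-t/20}\le12000Ky_k^a$, for every $k$. This load is shared by $NM$ drivers of equal rate, so each driver also has rate at most $y_k^a/16$.

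The $(k-1)$-connectors and drivers thus supply at most half the load of an $a_k$ link. Its one-hop source or its $k$-connector must be active.

*3) Clock prices.* A $b_k$ link has positive load, so it too has an active one-hop source or $k$-connector. Apply (12) to the active source, using the lower bound $1-\eta$ for any other links on its route. This gives

$$1-\eta\le A_k,\,B_k\le1+\varepsilon_k+4\eta. \tag{14}$$

In particular, $m_l\le\lambda$ on clock links.

For such a link, let $\Pi_t=\prod_{\tau=2}^tm^{(\tau)}$, with $\Pi_1=1$. By (4), $1/z^{(t)}=(1+1/z^{(t-1)})/m^{(t)}$, and hence

$$\Pi_t/z^{(t)}=1+\sum_{\tau=1}^{t-1}\Pi_\tau\in[1,102].$$

Using (14) at times $2,\dots,t$, and $\sum_\tau\eta_\tau\le0.1$, we have $0.9e^{-gt}\le\Pi_t\le\min\{1,2e^{-(g-\varepsilon_k)t}\}$. This proves (10) at time $t$.

*4) Switching.* Define the signal $q_k=(A_k-1)/\varepsilon_k$. By (14),

$$-\eta/\varepsilon_k\le q_k\le1+4\eta/\varepsilon_k .$$

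Let $k<n$, and recall that $\varepsilon_k=2\varepsilon_{k+1}$. If the one-hop source of $a_k$ is active, then $q_k\le\eta/\varepsilon_k$. If the $k$-connector is active, then $A_k+B_k+2A_{k+1}\le4+\varepsilon_k+\eta$. In either case,

$$q_k+q_{k+1}\le1+9\eta/\varepsilon_k. \tag{15}$$

By (13),

$$Q^{-1}e^{(\delta_k-\varepsilon_k)t}\le y_k^b/y_k^a\le Qe^{(\delta_k+\varepsilon_k)t}.$$

If $t\le0.999T_k$, this ratio is at most $QN^{0.9992}<N/2$. A $k$-connector then has rate at most $y_k^b/N<y_k^a/2$. By Step 2, the one-hop source of $a_k$ is active. For $k=n$ that source is always active, as there is no $n$-connector. Thus

$$|q_k|\le\eta/\varepsilon_k\qquad\text{if }k\le n\text{ and }t\le0.999T_k. \tag{16}$$

If $k<n$ and $t\ge1.001T_k$, the ratio is at least $N^{1.0008}/Q>N$. The connectors on a $b_k$ link supply at most $Ny_k^a<y_k^b$, so its one-hop source is active and $B_k\le1+\eta$. The lower bound in (12) for the $k$-connector now gives

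$$q_k+q_{k+1}\ge1-2\eta/\varepsilon_k\qquad\text{if }k<n\text{ and }t\ge1.001T_k. \tag{17}$$

*5) Oscillation.* Suppose $t\in I_j$ with $1\le j\le n$. Then (16) holds for $k=j$, while (15) and (17) hold for every $k<j$. The signals $q_j,q_{j-1},\dots,q_0$ therefore equal $0,1,0,1,\dots$, each with error at most

$$\sum_{k\le j}9\eta/\varepsilon_k\le18\cdot2^j\eta_t/\varepsilon_0<0.001 .$$

The last inequality uses $2^j\le t^8$, which follows from $t\ge T_{j-1}\ge r^j$ and $r^8>2$. Consequently, for $i\in\{0,1\}$,

$$q_i\ge0.999\qquad\text{whenever }t\in E_i. \tag{18}$$

*6) The targets.* Let $m(v_i)$ be the relative price of class $v_i$. Applying (12) to the $i$-drivers gives

$$m(v_i)\ge1.8-1.4q_i-\eta/p .$$

By (15) with $k=0$, the route price of a target is at least $2.2p-11\eta$. This exceeds $2.1p+\eta$, so (7) is strict and the targets are inactive.

It follows that a link of $v_i$ is either idle or carries active drivers. In the first case its SIR falls by a factor of at least $e$. In the second,

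$$z^{(t)}/z^{(t-1)}\le m(v_i)\le1.8-1.4q_i+\eta/p .$$

In both cases the ratio is at most $e^{0.6}$. By (18), it is at most $e^{-0.85}$ when $t\in E_i$. Multiplying these bounds over times $2,\dots,t$ and applying Lemma 1,

$$\log z^{(t)}\le\log(5/p)+0.6t-1.45\,(0.45t-C_N)\le\log K-t/20 .$$

This is (11), and the induction is complete. ∎

### C. The Lower Bound

*Theorem 1:* For every finite-slope utility $U$ there are constants $W,C,c_0>0$ with the following property. For arbitrarily large $L$, some $C$-bounded interference-free network with bandwidth $W$, $L$ links and routes of at most four hops satisfies

$$F^*\ge c_0L,\qquad\text{yet}\qquad F^{(t)}<0\quad\text{for all }2\le t\le2^{c_0L}.$$

Throughout these iterations, at least $c_0L$ sources receive rate zero although their optimal rates are at least $0.04$, in units of $W$.

*Proof:* Take the network of Section IV, and choose $W$ so that $\Lambda\le\min(\kappa/5,\,0.1)$. The numbers $w_s^{(t)}=w_su'(x_s^{(t)})$ are at most $5$ and differ from $w_s$ by at most $5\Lambda x_s^{(t)}$. The iterates therefore form a $\kappa$-run.

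By Lemma 2, the route price of each target strictly exceeds $w_su'(0)$ for $2\le t\le T_n$. Prices are unique, so the targets are inactive in every optimal solution of these subproblems. Since $u(x)\le x$ and $z_l>y_l$, (6) gives

$$F^{(t)}<\sum_sx_s\Big(w_s-\sum_{l\in L(s)}\pi_l\Big)\le0 .$$

At the optimum of (2), inequality (6) forces all sources other than targets to be inactive. Each target then maximizes $p\,[2.1u(x)-2(e^x-1)]$. The derivative is positive at $x=0.04$, and the value at $x=0.05$ is at least $0.002p$. Hence $F^*\ge0.002pn/M$.

Finally, $L=\Theta(n)$ and $T_n\ge1.1^n$, so a small enough $c_0$ satisfies all the claims. ∎

These instances need not be ill-conditioned as $L$ grows. Take $U(x)=\log(1+x)$ and eliminate the SIRs through $z_l=e^{y_l}-1$. On the unit cube of rates, which contains the optimum, the Hessian eigenvalues lie between two negative constants independent of $L$. Projected gradient ascent therefore converges geometrically, at a rate independent of $L$.

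## VI. IDENTICAL UTILITIES

The arctangent Reno utility has slope one at the origin for every delay, so differing delays cannot supply our weights. We now produce the weights with one extra hop.

Let $U$ have finite slope, with $U'(x)\to0$ as $x\to\infty$. Choose $W$ so that $\Lambda\le\min(\kappa/21,\,p/100)$. Give every source the utility $5u$, and let $w_s$ continue to denote the numbers in Section IV.

Append a private *toll link* to the route of each source $s$. The toll link also carries a new one-hop source with utility $5u$. Choose $\bar x$ and the cost $\pi$ of this link so that

$$5u'(\bar x)=\bar\mu:=5-w_s,\qquad\bar m:=e^{\bar x},\qquad\pi=\bar\mu/\bar m .$$

Since $\bar\mu\ge0.9$, the numbers $\bar x$ are bounded independently of $n$. Also $\bar x\ge w_s/(5\Lambda)\ge42$, so $\bar m\ge16$. The enlarged network has $\Theta(n)$ links, retains the symmetry, and is $C$-bounded for a constant $C$.

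*Lemma 3:* Restricted to the original links and sources, the iterates form a $\kappa$-run.

*Proof:* Fix $s$. Write $d_t=x_s^{(t)}$, and let $\mu_t$ be the price of its toll link. By (3), relation (7) holds with $w_s^{(t)}=5u'(d_t)-\mu_t\le5$. Thus (9) applies, and $d_t\le22$. It remains to check (8).

The new one-hop source is active. Otherwise $\mu_t\ge5$, which makes $s$ inactive too. The toll link would then be idle, with $\mu_t\le\pi<5$, a contradiction.

Hence $\mu_t=5u'(Y_t(\mu_t)-d_t)$, where $Y_t(\mu)$ is the load that Result 1 assigns to the toll link at price $\mu$. Since $Y_t$ is increasing and $u'$ is nonincreasing, considering $\mu_t>\bar\mu$ and $\mu_t<\bar\mu$ separately gives

$$|\mu_t-\bar\mu|\le5\Lambda\big(|Y_t(\bar\mu)-\bar x|+d_t\big). \tag{19}$$

Let $z^{(t)}$ be the SIR of the toll link. Put

$$R_t=(1+z^{(t)})/\bar m,\qquad f_t=|R_t-1|,\qquad\rho_t=\mu_t/\bar\mu .$$

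For $t=1$ we have $Y_1(\bar\mu)=\bar x$ and $R_1=\rho_1+1/\bar m$, so $f_1\le1/2$. For $t\ge2$, (4) gives

$$Y_t(\bar\mu)-\bar x=\frac{\log R_{t-1}}{1+z^{(t-1)}},\qquad R_t=\rho_t+\frac{R_{t-1}-\rho_t}{\bar mR_{t-1}} .$$

If $f_{t-1}\le1/2$, then $|Y_t(\bar\mu)-\bar x|\le2f_{t-1}$. By (19), $|\rho_t-1|\le6\Lambda(2f_{t-1}+d_t)$, and therefore

$$f_t\le\tfrac98|\rho_t-1|+\tfrac18f_{t-1}\le\tfrac12f_{t-1}+7\Lambda d_t .$$

Induction gives both $f_t\le1/2$ and $f_t\le\lambda^t\Xi_s^{(t)}$. Returning to (19), we get $|\mu_t-\bar\mu|\le16\Lambda\lambda^t\Xi_s^{(t)}$. Finally,

$$|w_s^{(t)}-w_s|\le5\Lambda d_t+|\mu_t-\bar\mu|\le21\Lambda\lambda^t\,\Xi_s^{(t)},$$

which implies (8). ∎

*Theorem 2:* Let $U$ have finite slope, with $U'(x)\to0$ as $x\to\infty$. There are constants $W,C,c_0>0$ with the following property. For arbitrarily large $L$, some $C$-bounded interference-free network with bandwidth $W$, $L$ links, equal weights and routes of at most five hops satisfies

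$$F^*-F^{(t)}\ge c_0L\qquad\text{for all }2\le t\le2^{c_0L}.$$

*Proof:* Use the enlarged network. For an original source $s$ sending at rate $d$, the best contribution of its toll link and the new one-hop source is

$$h_s(d)=\max_{x\ge0}\ \big[5u(x)-\pi(e^{x+d}-1)\big].$$

Both $5u(x)$ and $\pi e^x$ have slope $\bar\mu$ at $\bar x$. Their tangent lines give $h_s(d)\le h_s(0)-\bar\mu d$. For $d\le\bar x$, choosing $x=\bar x-d$ gives $h_s(d)\ge h_s(0)-\bar\mu d-\frac52\Lambda d^2$.

By Lemmas 2 and 3, the targets are inactive for $2\le t\le T_n$. The upper bound on $h_s$, with $5u(x)\le5x$ and (6), then gives $F^{(t)}\le\sum_sh_s(0)$.

Alternatively, give each target the rate $d=0.05$ and every other original source the rate zero. Relative to $\sum_sh_s(0)$, each target gains at least

$$p\,[2.1d-2(e^d-1)]-5\Lambda d^2\ge0.002p .$$

Thus $F^*-F^{(t)}\ge0.002pn/M$, and we conclude as in Theorem 1. ∎

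## VII. CONDITIONS FOR FAST CONVERGENCE

The construction needs SIRs that become arbitrarily small. We now show that preventing this restores a rate independent of network size. We consider both the original protocol and a *floored* version, in which every subproblem includes the constraints $z_l\ge\zeta$ for a fixed $\zeta\in(0,1]$.

### A. Upper Bounds

For a positive vector $\mathbf c$ of capacities, define

$$H(\mathbf c)=\max_{\mathbf x\ge0:\ \mathbf y\le\mathbf c}\ \sum_sw_su(x_s)-\sum_l\pi_l(e^{c_l}-1).$$

On a $C$-bounded network, $H$ is strongly concave with modulus $1/C$. The next lemma adapts the usual argument for surrogate methods [8].

*Lemma 4:* On a $C$-bounded network, suppose that $\zeta\le z_l^{(t)}\le Z$ for all $l$, where $0<\zeta\le1\le Z$. Let $\hat c_l=\log(1+\hat z_l)$ with $0<\hat z_l\le Z$, and with $\hat z_l\ge\zeta$ in the floored version. Then

$$H(\hat{\mathbf c})-F^{(t+1)}\le(1-\xi)\big(H(\hat{\mathbf c})-F^{(t)}\big),\qquad\xi=\frac\zeta{6C^2(1+Z)^2}.$$

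*Proof:* Put $c_l=\log(1+z_l^{(t)})$ and $\mathbf c'=\mathbf c+\xi(\hat{\mathbf c}-\mathbf c)$. The next subproblem provides capacity $c_l'$ at the SIR

$$z_l'=z_l^{(t)}\exp\big((c_l'-c_l)/\alpha_l\big)\ge e^{c_l'}-1,$$

which respects the floor if there is one.

The two sides of this inequality agree to first order at $c_l'=c_l$. Moreover, $|c_l'-c_l|\le\zeta/2\le\alpha_l$. Taylor's theorem therefore gives

$$z_l'-(e^{c_l'}-1)\le\frac{e(1+Z)^2}{2\zeta}(c_l'-c_l)^2 .$$

By strong concavity,

$$F^{(t+1)}\ge(1-\xi)H(\mathbf c)+\xi H(\hat{\mathbf c})+\left[\frac{\xi(1-\xi)}{2C}-\frac{Ce(1+Z)^2\xi^2}{2\zeta}\right]\|\hat{\mathbf c}-\mathbf c\|^2 .$$

The bracket is nonnegative by the choice of $\xi$, and $H(\mathbf c)\ge F^{(t)}$. ∎

*Theorem 3:* Consider $C$-bounded interference-free networks. In each case below, $\theta>0$ depends only on $C$ and $u$.

(i) If $u'>0$ and $x^\nu u'(x)$ is nonincreasing for some $\nu>0$, then Algorithm B satisfies
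$$F^*-F^{(t)}\le CL\,(1-\theta)^{t-1}.$$

(ii) If the utility has finite slope, then the floored version satisfies
$$F^*-F^{(t)}\le CL\,\big[\zeta+(1-\theta\zeta)^{t-1}\big].$$

*Proof:* (i) Here $u'(x)\to\infty$ as $x\to0$, so every source is active. Choose $\zeta\le1$ such that

$$\tfrac12\log\big(u'(\zeta)/C^3\big)>C^{1+3/\nu}.$$

We claim that all SIRs remain at least $\zeta$. This holds at $t=1$. Suppose it first fails at time $t$, on link $l$.

A source using $l$ then has rate below $\zeta$. By (3), some link $j$ on its route has $\mu_j\ge u'(\zeta)/C^2$. Every source using $j$ consequently has $u'(x_s)\ge u'(\zeta)/C^3$, which implies $x_s\le C^{3/\nu}\zeta$. Thus $y_j\le C^{1+3/\nu}\zeta$. But (4) gives $y_j\ge(\zeta/2)\log(u'(\zeta)/C^3)$, a contradiction.

Next, if $m_l>e$, then $y_l\ge\zeta/2$. Some source on $l$ has rate at least $\zeta/(2C)$, so (3) gives $m_l\le C^2u'(\zeta/(2C))$. Since $z_l\le m_l$, all SIRs are bounded by a constant $Z$. By Result 2, so is $\mathbf z^*$. Apply Lemma 4 with $\hat{\mathbf z}=\mathbf z^*$, and use $F^*-F^{(1)}\le CL$.

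(ii) The floor does not affect the first iteration. At any iteration, a link with $z_l>1$ is above the floor and is not idle. Its multiplier is still $\pi_lz_l/\alpha_l$, which is at most $C$ by (3). Hence all SIRs are at most $Z=C^2$, and by Result 2 so are those in $\mathbf z^*$.

Take $\hat z_l=\max(z_l^*,\zeta)$. Then $F^*-CL\zeta\le H(\hat{\mathbf c})\le F^*$, and Lemma 4 with Result 2 finishes the proof. ∎

With $\zeta=\epsilon/(2C)$, part (ii) gives a gap of at most $\epsilon L$ after $O(\epsilon^{-1}\log\epsilon^{-1})$ iterations. Positive floors are a familiar safeguard for multiplicative updates [6], and lower-bound constraints arise in solver implementations of SCALE [13]. Theorems 1 and 3 show that here a floor changes the worst case from exponential in $L$ to independent of $L$.

### B. Examples

*1) Vegas and the newer Reno model:* A utility is $(\log,x)$-concave exactly when $xu'(x)$ is nonincreasing. Both utilities have this property [10, Sec. VI-A], so Theorem 3(i) applies with $\nu=1$.

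*2) $\alpha$-fair utilities:* Theorem 3(i) applies with $\nu=\alpha$ for every $\alpha>0$. This includes the range $0<\alpha<1$, where $(\log,x)$-concavity fails. At $\alpha=0$ the objective is weighted throughput, and Theorem 1 applies.

*3) The older Reno model:* For delay $D$, the arctangent utility has $U'(x)=1/(1+\frac23D^2x^2)$. Theorems 1 and 2 both apply when no minimum rate is imposed.

## VIII. CONCLUSION

The convergence guarantee for Algorithm B cannot be strengthened to a polynomial iteration bound, even on convex instances with bounded parameters and a fixed tolerance per link. With finite-slope utilities, the protocol's own transient can make prices alternate along a route and starve profitable sources for exponentially long. On bounded interference-free networks, $(\log,x)$-concavity or an SIR floor removes the dependence on network size.

The lower bounds assume exact arithmetic and exact subproblem solutions. They use very large constants and finely spaced gains and weights, so they do not describe typical networks. They also do not contradict eventual convergence. It remains open whether two- or three-hop routes suffice, and whether the worst case is more than singly exponential.
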